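\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}}
\def\CC{{\mathbb{C}}}
\def\NN{{\mathbb{N}}}
\def\FF{{\mathbb{F}}}
\def\eps{\varepsilon}
\def\Tr{\operatorname{Tr}}
\def\Lim{\operatorname{Lim}}
\def\lact{\triangleright}
\def\ract{\triangleleft}
\def\Gb{\overline{\Gamma}}

\begin{document}
\sloppy

\title[De Finetti Theorem for Hyperbolic Group Factors]{A de Finetti Theorem for Hyperbolic Group Factors:\\
Exchangeable Sequences which Escape from Amenable Subalgebras\\ are Free with Amalgamation}
\author{Claude}
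\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be the von Neumann algebra of an ICC hyperbolic group, for instance the free group
factor $L(\FF_2)$. We show that for an infinite exchangeable sequence in $M$ the quantum symmetry
required in the de Finetti theorem of K\"ostler and Speicher is automatic, unless the sequence
is correlated with an amenable subalgebra. More precisely, an exchangeable (or only spreadable)
sequence of selfadjoint elements of $M$ is free with amalgamation over its tail algebra if and
only if its centered polynomials escape, in the sense of Popa's intertwining criterion, from
every amenable subalgebra of $M$. This is also equivalent to a law of large numbers in the
minimal tensor norm. By the same method, a group of unitaries in $M$ which satisfies a nontrivial
law generates an amenable von Neumann algebra. In particular, the von Neumann algebra of a
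nonamenable Burnside group does not embed into $M$.
\end{abstract}

\maketitle

\section{Introduction}
For classical random variables, de Finetti's theorem derives conditional independence from
nothing more than invariance of the joint distribution under permutations. For operators this
symmetry is far weaker. Commuting independent variables, anticommuting variables, free variables
and $q$-Gaussian variables are all exchangeable, and so are the generators of every group with a
symmetric presentation. What these examples share is a factorization property over the tail
algebra \cite{Ko}, and this does not determine their mixed moments.

K\"ostler and Speicher \cite{KS} recovered a de Finetti theorem by asking for more symmetry: an
infinite sequence is identically distributed and free over its tail algebra precisely if its
distribution is invariant under quantum permutations. Curran showed that quantum spreadability
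suffices \cite{Cu}. Earlier, Lehner \cite{Le} had obtained freeness with amalgamation from
exchangeability together with a weak form of freeness. In all these results the hypothesis
is a system of additional identities between mixed moments of all orders.

Here we keep classical exchangeability and ask instead what can be said if one knows the von
Neumann algebra in which the variables live. The first case to look at is a free group factor.
Freeness cannot be automatic there, because this factor contains $L^\infty[0,1]$ and the
hyperfinite $\mathrm{II}_1$ factor, and with them the commuting and the anticommuting examples.
These examples are amenable. Our main theorem says that a correlation with an amenable subalgebra
is the only way in which freeness can fail, and that this is so in the factor of every ICC
hyperbolic group.

We say that a bounded sequence $(a_n)$ in a tracial von Neumann algebra $M$ \emph{escapes} from
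a von Neumann subalgebra $P$ if
$$\lim_{n\to\infty}\|E_P(b\,a_n c)\|_2=0\qquad\text{for all $b,c\in M$},$$
where $E_P$ is the trace preserving conditional expectation. The remaining notions are explained
in Section 2.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an ICC hyperbolic group and let $(x_i)_{i\in\NN}$ be an exchangeable, or more
generally a spreadable, sequence of selfadjoint elements in $M=L(\Gamma)$. Let $E$ be the
conditional expectation onto its tail algebra $B$. The following statements are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item\label{it:a} The sequence is quantum exchangeable.
\item\label{it:b} The sequence is free with respect to $E$.
\item\label{it:c} For every centered $p\in B\la X\ra$ we have
$$\lim_{n\to\infty}\Bigl\|\frac1n\sum_{i=1}^n p(x_i)\otimes\overline{p(x_i)}\Bigr\|_{\min}=0.$$
\item\label{it:d} For every centered $p\in B\la X\ra$ the sequence $(p(x_i))_{i\in\NN}$ escapes from
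every amenable von Neumann subalgebra of $M$.
\end{enumerate}
\end{theorem}

The equivalence of \ref{it:a} and \ref{it:b} is the theorem of \cite{KS}, and the implications
\ref{it:b}$\Rightarrow$\ref{it:c}$\Rightarrow$\ref{it:d} hold in every tracial von Neumann algebra.
The new part is the way back from \ref{it:d} to \ref{it:b}. Conditions \ref{it:b} and \ref{it:c} do
not refer to the surrounding factor, so they are also equivalent in every subalgebra of such an
$M$, for example in $L(\FF_\infty)$. Some assumption on $M$ is needed, see Remark
\ref{rem:coxeter}. We do not classify the sequences for which \ref{it:d} fails.

Behind Theorem \ref{thm:main} stands a statement in which no symmetry is assumed. Escaping
sequences become free if they are sampled at widely separated times.

\begin{theorem}\label{thm:asymptotic}
Let $\Gamma$ be an ICC hyperbolic group and $\omega$ a free ultrafilter on $\NN$. Let
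$(a_1(n))_n,\dots,(a_m(n))_n$ be bounded sequences in $L(\Gamma)$ which escape from every amenable
von Neumann subalgebra. If $j(1)\neq j(2)\neq\dots\neq j(m)$ are in $\{1,\dots,r\}$, then
$$\lim_{n_1\to\omega}\cdots\lim_{n_r\to\omega}\tau\bigl(a_1(n_{j(1)})\cdots a_m(n_{j(m)})\bigr)=0.$$
\end{theorem}

The proof also yields an asymptotic Tits alternative for arbitrary groups of unitaries in
$L(\Gamma)$. These groups need not have anything to do with $\Gamma$.

\begin{theorem}\label{thm:tits}
Let $\Gamma$ be an ICC hyperbolic group and $G$ a group of unitaries in $L(\Gamma)$.
\begin{enumerate}
\item If $G''$ has no amenable direct summand, then for each $d$ there are sequences
$u_1(n),\dots,u_d(n)$ in $G$ with $\tau\bigl(w(u_1(n),\dots,u_d(n))\bigr)\to0$ for every
$w\in\FF_d\setminus\{e\}$.
\item If $G$ satisfies a nontrivial group law, then $G''$ is amenable.
\end{enumerate}
\end{theorem}

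Hence the von Neumann algebra of a nonamenable group with a law never embeds into $L(\Gamma)$. By
Adian's theorem \cite{Adian} this applies to the free Burnside groups of rank at least two and odd
exponent at least $665$.

Let us compare this with earlier work on such factors. Popa proved that asymptotically free
sequences \emph{exist} in every $\mathrm{II}_1$ factor \cite{Po95}. His asymptotic orthogonality
\cite{Po83} and the asymptotic freeness theorems of Houdayer and Ioana \cite{HI} concern sequences in a
prescribed position with respect to a free product decomposition. Our sequences are given in advance,
and nothing is known about their position with respect to $\Gamma$. Closest to the implication
\ref{it:c}$\Rightarrow$\ref{it:b} are \cite{BCKW,Ca}, where the growth of minimal tensor norms is played
against the Akemann--Ostrand property in order to distinguish $q$-Gaussian algebras in infinitely many
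variables from the free ones. That argument detects the simplest crossing, $1\,2\,1\,2$, whereas
freeness requires control of all crossings.

We use the nuclear $C^*$-algebra of the Gromov compactification, as do Ozawa \cite{Oz04,Oz10} and
Boutonnet and Carderi \cite{BC}. Our starting point, Lemma \ref{lem:cotlar}, is a relative of the
Cotlar identities for free groups of Ozawa \cite{Oz10} and of Mei and Ricard \cite{MR}. We need it only
modulo compact maps, and no $L^p$-estimates enter. It allows us to carry two facts about elements
$g_n\to\infty$ of $\Gamma$ over to elements of $L(\Gamma)$. The first is the ping-pong argument. The
second is that, for measures $\mu,\nu$ on the boundary, $g_n\mu$ becomes singular to $\nu$ unless
infinitely many $g_n$ send the same atom of $\mu$ to the same atom of $\nu$; and then these $g_n$ lie in
a coset of an amenable stabilizer. In our version an atom is a subrepresentation of finite
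Murray--von Neumann dimension, and its stabilizer is its commutant. This is where the amenable
subalgebras come from.

Section 2 contains the preliminaries. In Section 3 we prove the easy implications of Theorem
\ref{thm:main}. Section 4 establishes the two facts just described, and Section 5 combines them to
prove Theorems \ref{thm:asymptotic} and \ref{thm:main}. In Section 6 we derive Theorem
\ref{thm:tits}. We end with examples which explain the form of the hypotheses.

\section{Preliminaries}

All von Neumann subalgebras are unital unless we say otherwise. Inner products are linear in the first
variable. For a tracial von Neumann algebra $(M,\tau)$ we regard $M$ as a subspace of $L^2(M)$, with
$\|a\|_2=\tau(a^*a)^{1/2}$. A sequence in $M$ is \emph{weakly null} if it is bounded in operator norm
and tends to $0$ weakly in $L^2(M)$. This property is preserved by taking adjoints and by multiplying
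with fixed elements of $M$. We write $\overline a$ for the copy of $a$ in the conjugate algebra
$\overline M$.

\subsection{Spreadable sequences and their tail algebra}

\begin{definition}
Let $(x_i)_{i\in\NN}$ be selfadjoint elements of $(M,\tau)$.

1) The sequence is \emph{exchangeable} if its moments $\tau(x_{i(1)}\cdots x_{i(m)})$ do not change when
a permutation is applied to the indices. It is \emph{spreadable} if they do not change when a strictly
increasing map is applied. It is \emph{quantum exchangeable} if
$$\tau(x_{i(1)}\cdots x_{i(m)})1=\sum_{j(1),\dots,j(m)=1}^k u_{i(1)j(1)}\cdots u_{i(m)j(m)}\,
\tau(x_{j(1)}\cdots x_{j(m)})$$
whenever $i(1),\dots,i(m)\le k$ and $(u_{ij})$ is a $k\times k$ matrix of projections whose rows and
columns sum to $1$.

2) The \emph{tail algebra} is $B=\bigcap_n vN(x_k\mid k\geq n)$, and $E=E_B$. We denote by $B\la X\ra$ the
span of the formal words $b_0Xb_1\cdots Xb_k$ with $b_i\in B$. We call $p\in B\la X\ra$ \emph{centered} if
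$E[p(x_1)]=0$.

3) The sequence is \emph{free with respect to $E$} if $E[p_1(x_{i(1)})\cdots p_m(x_{i(m)})]=0$ whenever
$i(1)\neq i(2)\neq\dots\neq i(m)$ and $E[p_s(x_{i(s)})]=0$ for all $s$.
\end{definition}

Exchangeable sequences are spreadable. The next lemma is well known, see \cite{Ko}.

\begin{lemma}\label{lem:spread}
Let $(x_i)_{i\in\NN}$ be spreadable and $N=vN(x_i\mid i\in\NN)$. For all $i_1<\dots<i_r$ there is a trace
preserving $*$-endomorphism of $N$ which fixes $B$ pointwise and sends $x_k$ to $x_{i_k}$ for
$k=1,\dots,r$. In particular, $E[p(x_i)]$ does not depend on $i$.
\end{lemma}

\begin{proof}
For $k\geq0$, spreadability gives a trace preserving endomorphism $\alpha_k$ of $N$ which fixes $x_i$ for
$i\le k$ and sends $x_i$ to $x_{i+1}$ for $i>k$. On $vN(x_i\mid i>k)$, and hence on $B$, it agrees with
$\alpha_0$. On the other hand $\|\alpha_k(a)-a\|_2\to0$ for all $a\in N$. So each $\alpha_k$ fixes $B$
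pointwise. The required endomorphism is a product of $\alpha_k$'s. It follows that $\tau(b\,p(x_i))$ is
independent of $i$ for every $b\in B$.
\end{proof}

A spreadable sequence is thus identically distributed with respect to $E$, and \cite[Theorem 1.1]{KS}
says that it is quantum exchangeable if and only if it is free with respect to $E$.

\subsection{Amenable von Neumann algebras}
Amenable means injective. We use the following standard facts \cite{Co,BO}. Amenability passes to
corners, to opposite algebras and to subalgebras of tracial algebras. If $\pi$ is a representation of a
nuclear $C^*$-algebra $\cA$, then $\pi(\cA)'$ is amenable. If $(P,\tau)$ is amenable, then
\begin{equation}\label{eq:amenable}
\sum_{i=1}^n\|r_i\|_2^2\le\Bigl\|\sum_{i=1}^n r_i\otimes\overline{r_i}\Bigr\|_{\min}
\qquad\text{for all $r_1,\dots,r_n\in P$.}
\end{equation}
Note that a sequence which escapes from some subalgebra $P$ is weakly null, and that the sequence of its
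adjoints escapes from $P$ as well.

\subsection{The overlap of two vectors}

\begin{notation}
Let $N$ be a von Neumann algebra on $H$ and $\eta,\xi\in H$. We write $\omega_\eta$ for the functional
$\la\,\cdot\,\eta,\eta\ra$ on $N$ and put
$$F_N(\eta,\xi):=\sup\bigl\{|\la\eta,u\xi\ra| : u\in N',\ \|u\|\le1\bigr\}.$$
\end{notation}

This quantity is known as the fidelity of $\omega_\eta$ and $\omega_\xi$. We recall two of its standard
properties.

\begin{lemma}\label{lem:overlap}
1) There is a projection $e\in N$ with $\|(1-e)\eta\|^2+\|e\xi\|^2\le F_N(\eta,\xi)$.

2) If $\eta,\xi$ are unit vectors with $\|\omega_\eta-\omega_\xi\|<\eps^2$, then there is a contraction
$u\in N'$ with $\|\eta-u\xi\|<\eps$.
\end{lemma}

\begin{proof}
Let $\eta_0,\xi_0$ be the vectors in the positive cone of the standard form $L^2(N)$ which represent
$\omega_\eta,\omega_\xi$. There are $N$-linear partial isometries $v,w:L^2(N)\to H$ with
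$v^*\eta=\eta_0$ and $w^*\xi=\xi_0$. Taking $u=vw^*$ we see that $F_N(\eta,\xi)\geq\la\eta_0,\xi_0\ra$.
The Powers--St{\o}rmer inequality \cite[Lemma 2.9]{Ha75} gives
$$\|\omega_\eta-\omega_\xi\|\geq\|\eta_0-\xi_0\|^2\geq\|\eta\|^2+\|\xi\|^2-2F_N(\eta,\xi).$$
This implies 2). If $e$ is the support of the positive part of $\omega_\eta-\omega_\xi$, then the left
side equals $\|\eta\|^2+\|\xi\|^2-2\|(1-e)\eta\|^2-2\|e\xi\|^2$, and we get 1).
\end{proof}

\subsection{Hyperbolic groups}
From now on $\Gamma$ is an infinite ICC hyperbolic group with a word length $|\cdot|$, and
$M=L(\Gamma)$. This is a $\mathrm{II}_1$ factor with $L^2(M)=\ell^2\Gamma$. It is generated by the left
translations $\lambda_g$, whose linear span we denote by $\CC\Gamma$. The Gromov product is
$(g|h)=\frac12(|g|+|h|-|g^{-1}h|)$. From the definition,
\begin{equation}\label{eq:gromov}
(g|h)+(g^{-1}|g^{-1}h)=|g|.
\end{equation}

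\begin{definition}
1) A function $f:\Gamma\to\CC$ is \emph{H\"older} if there are $C,\alpha>0$ with
$|f(g)-f(h)|\le Ce^{-\alpha(g|h)}$ for all $g,h\in\Gamma$. We let it act on $\ell^2\Gamma$ by
multiplication.

2) We denote by $\cA_0$ the span of the operators $f\lambda_g$ with $f$ H\"older and $g\in\Gamma$. Its norm
closure $\cA$ is the \emph{boundary algebra}.
\end{definition}

The H\"older functions form a translation invariant $*$-algebra which contains the finitely supported
functions. So $\cA_0$ is a $*$-algebra. Hyperbolicity enters through two known results.

First, \emph{$\cA$ is separable and nuclear}. Indeed, the H\"older functions extend continuously to the
Gromov compactification $\Gb=\Gamma\cup\partial\Gamma$. They separate its points, since for small
$\alpha$ the function $e^{-\alpha(\cdot|\cdot)}$ on $\Gb\times\Gb$ is comparable to one which satisfies the
triangle inequality \cite[Section 5]{Va}. Hence $\cA$ is the reduced crossed product
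$C(\Gb)\rtimes\Gamma$, and the action of $\Gamma$ on $\Gb$ is amenable; see \cite{Adams} and
\cite[Sections 5.1 and 5.3]{BO}.

Second, \emph{Haagerup's inequality} holds \cite{Ha79,dlH}: there are $C,\kappa>0$ such that
\begin{equation}\label{eq:haagerup}
\Bigl\|\sum_{|g|=k}c_g\lambda_g\Bigr\|\le C(1+k)^\kappa\Bigl(\sum_{|g|=k}|c_g|^2\Bigr)^{1/2}
\end{equation}
for all $k$ and all scalars $c_g$.

\section{Free random variables\\ escape from amenable subalgebras}

We begin with the implications \ref{it:b}$\Rightarrow$\ref{it:c}$\Rightarrow$\ref{it:d}. Hyperbolicity
plays no role here. The first estimate is a free Khintchine inequality, and we prove it by the argument
of Haagerup and Pisier \cite{HP}.

\begin{proposition}\label{prop:easy}
Let $(x_i)_{i\in\NN}$ be a spreadable sequence in any tracial von Neumann algebra $M$. Let
$p\in B\la X\ra$ be centered and put
$$y_i=p(x_i),\qquad \nu_n=\Bigl\|\sum_{i=1}^n y_i\otimes\overline{y_i}\Bigr\|_{\min}.$$

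1) If the sequence is free with respect to $E$, then $\nu_n\le2\|y_1\|^2\sqrt n$.

2) If $(y_i)$ does not escape from some amenable subalgebra of $M$, then there is $\delta>0$ with
$\nu_n\geq\delta n$ for all $n$.
\end{proposition}

\begin{proof}
1) Let $N=vN(x_i\mid i\in\NN)$. Denote by $e_i$ the projection of $L^2(N)$ onto the closed span of the words
$p_1(x_{i(1)})\cdots p_m(x_{i(m)})$ with centered $p_s$ and $i=i(1)\neq\dots\neq i(m)$. By freeness,
$L^2(N)$ is the orthogonal sum of $L^2(B)$ and the ranges of the $e_i$. Left multiplication by $y_i$ maps
the range of $1-e_i$ into that of $e_i$. Thus $y_i=e_iy_i+(1-e_i)y_ie_i$. The operators
$e_iy_i\otimes\overline{y_i}$ have orthogonal ranges, and so have the adjoints of the operators
$(1-e_i)y_ie_i\otimes\overline{y_i}$. Each of the two sums therefore has norm at most $\|y_1\|^2\sqrt n$.

2) There are an amenable $P$, contractions $b,c\in M$ and $\delta>0$ such that $r_i=E_P(by_ic)$ satisfies
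$\|r_i\|_2^2\geq\delta$ for infinitely many $i$. Let $I$ consist of $n$ such indices. The map
$y\mapsto E_P(byc)$ is completely contractive, so \eqref{eq:amenable} and Lemma \ref{lem:spread} give
\[
\delta n\le\Bigl\|\sum_{i\in I}r_i\otimes\overline{r_i}\Bigr\|_{\min}
\le\Bigl\|\sum_{i\in I}y_i\otimes\overline{y_i}\Bigr\|_{\min}=\nu_n.\qedhere
\]
\end{proof}

\section{Properties of the boundary algebra}

We return to $M=L(\Gamma)$. An element of $M$ is both an operator on $\ell^2\Gamma$ and a vector in
$\ell^2\Gamma$, and we have to keep these two roles apart.

\begin{notation}
For $S,T\in\cA$ and $a\in\ell^2\Gamma$ we write $S\lact a$ for the image of the vector $a$ under $S$, and we
put $a\ract T:=(T^*\lact a^*)^*$. Juxtaposition denotes the product of operators.
\end{notation}

If $S,T\in\cA_0$ and $a\in\CC\Gamma$, then $S\lact a$ and $a\ract T$ are again in $\CC\Gamma$. So we may
regard them as elements of $\cA$.

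\begin{lemma}\label{lem:cotlar}
Let $S,T\in\cA_0$. For $a\in\CC\Gamma$ define $D_{S,T}(a)\in\cA$ by
\begin{equation}\label{eq:cotlar}
S\,a\,T=(S\lact a)\,T+S\,(a\ract T)-\bigl(S\lact(a\ract T)\bigr)+D_{S,T}(a).
\end{equation}
Then $D_{S,T}$ extends to a compact linear map from $\ell^2\Gamma$ to $\cA$. In particular,
$\|D_{S,T}(a_n)\|\to0$ for every weakly null sequence $(a_n)$ in $\CC\Gamma$.
\end{lemma}

\begin{proof}
By linearity we may assume that $S=\lambda_sf$ and $T=f'\lambda_t$, where $f$ and $f'$ are H\"older with the
same exponent $\alpha$. Then $S\lact\lambda_g=f(g)\lambda_{sg}$ and
$\lambda_g\ract T=f'(g^{-1})\lambda_{gt}$. Inserting this into \eqref{eq:cotlar} we find
$D_{S,T}(\lambda_g)=\lambda_sk_g\lambda_g\lambda_t$, where $k_g$ is the function
$$k_g(h)=\bigl(f(h)-f(g)\bigr)\bigl(f'(g^{-1}h)-f'(g^{-1})\bigr)+f'(g^{-1})\bigl(f(gt)-f(g)\bigr).$$
We apply \eqref{eq:gromov} to the first summand and $(gt|g)\geq|g|-|t|$ to the second. This gives
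$\|k_g\|_\infty\le C'e^{-\alpha|g|}$ with $C'$ independent of $g$. By comparing matrix entries we get
$$\Bigl\|\sum_{|g|=k}c_gk_g\lambda_g\Bigr\|\le C'e^{-\alpha k}\Bigl\|\sum_{|g|=k}|c_g|\lambda_g\Bigr\|.$$
By \eqref{eq:haagerup}, the restriction of $D_{S,T}$ to the finite dimensional space
$\ell^2(\{g:|g|=k\})$ has norm at most $CC'(1+k)^\kappa e^{-\alpha k}$. These numbers are summable.
\end{proof}

The first consequence is a ping-pong estimate. Think of $S$ and $T$ as indicator functions of subsets
of $\Gb$. If $T$ separates $y$ from $x^*$, then there is little cancellation in the product $xy$, and so
$xy$ avoids $S$ as soon as $x$ does.

\begin{proposition}\label{prop:pingpong}
Let $S\in\cA$ with $0\le S\le1$, and let $(x_n)$ be a weakly null sequence of contractions in $M$.

1) For each $T\in\cA$ with $0\le T\le1$ there are $\eps_n\in[0,1]$ with $\eps_n\to0$ such that, for all
contractions $y\in M$,
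$$\|S\lact(x_ny)\|_2^2\le\|S\lact x_n\|_2+2\|T\lact x_n^*\|_2+\|(1-T)\lact y\|_2+\eps_n.$$

2) For each contraction $c\in M$ there are $\eps_n\in[0,1]$ with $\eps_n\to0$ such that
$$\|S\lact(x_nc)\|_2^2\le\|S\lact x_n\|_2+\eps_n.$$
\end{proposition}

\begin{proof}
1) All terms are uniformly continuous in $S$ and $T$ for the operator norm and in $x_n$ for $\|\cdot\|_2$,
uniformly in $y$. By density, and by Kaplansky's theorem, we may therefore assume that $S,T\in\cA_0$ and
$x_n\in\CC\Gamma$. Write $x=x_n$ and $w=xy$. Then
$$\|S\lact w\|_2^2\le\la S\lact w,w\ra\le|\la(SxT)\lact y,w\ra|+\|(1-T)\lact y\|_2.$$
We expand $SxT$ by \eqref{eq:cotlar}. The first term contributes
$$|\la T\lact y,(S\lact x)^*w\ra|\le\|S\lact x\|_2\,\|w\|\le\|S\lact x\|_2.$$
The second and the third term send $y$ to the vectors $S\lact((x\ract T)y)$ and $(S\lact(x\ract T))y$.
Both have norm at most $\|x\ract T\|_2=\|T\lact x^*\|_2$. The last term contributes at most
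$\|D_{S,T}(x_n)\|$, which tends to $0$. We can take $\eps_n\le1$, since the left side is at most $1$.

2) Apply 1) with $y=c$, and let $T$ be the indicator function of a finite subset of $\Gamma$. Then
$\|T\lact x_n^*\|_2\to0$, and $\|(1-T)\lact c\|_2$ is as small as we like if the subset is large.
\end{proof}

To use this we must find separating operators $T$. The next proposition provides them, and it is the main
step of the paper.

\begin{notation}
Let $\pi$ be a unital representation of $\cA$ on a separable Hilbert space $H$. A vector $\eta\in H$ is
\emph{bounded} if there is $C$ with $\|\pi(b)\eta\|\le C\|b\|_2$ for all $b\in\CC\Gamma$. We denote by
$H_0$ the closure of the space of bounded vectors.
\end{notation}

The space $H_0$ is invariant under $\pi(\CC\Gamma)$ and under $\pi(\cA)'$. We do not need it to be invariant
under $\pi(\cA)$. It is spanned by the ranges of the $\Gamma$-equivariant operators $\ell^2\Gamma\to H$,
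$b\mapsto\pi(b)\eta$, so it embeds equivariantly into $\ell^2\Gamma\otimes\ell^2\NN$. Hence the action of
$\CC\Gamma$ on $H_0$ extends to a normal action of $M$, which we write as $a\eta$. For a bounded vector
$\eta$ we have $\|a\eta\|\le C\|a\|_2$ for all $a\in M$.

\begin{proposition}\label{prop:mixing}
Let $\pi$ be a unital representation of $\cA$ on a separable Hilbert space $H$. There is a nonempty
countable family $\cP$ of amenable von Neumann subalgebras of $M$ with the following property. If a bounded
sequence $(a_n)$ in $M$ escapes from every $P\in\cP$, then
$$\lim_{n\to\infty}F_{\pi(\cA)''}(a_n\eta,\xi)=0\qquad\text{for all $\eta,\xi\in H_0$.}$$
\end{proposition}

\begin{proof}
Write $F=F_{\pi(\cA)''}$ and assume $\|a_n\|\le1$. Then $F(a_n\eta,\xi)$ is a seminorm in each of $\eta$ and
$\xi$, and it is at most $\|\eta\|\|\xi\|$. So it is enough to treat $\eta$ and $\xi$ from total sets. We
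put $\CC1$ into $\cP$, so that $(a_n)$ is weakly null.

Regard $H_0$ as a subspace of $\ell^2\Gamma\otimes\ell^2\NN$, and let $M'$ be the commutant of $M$ on $H_0$.
We extend its elements by zero on the orthogonal complement. It carries the faithful normal semifinite
trace
$$\Tr(y)=\sum_k\la y(\delta_e\otimes\delta_k),\delta_e\otimes\delta_k\ra,$$
which measures the Murray--von Neumann dimension. Let $Q\subset M'$ be the restriction of $\pi(\cA)'$ to
$H_0$. This algebra is isomorphic to a direct summand of $\pi(\cA)'$, hence amenable. Let $z$ be the
supremum of the projections in $Q$ of finite trace. It is central in $Q$ and commutes with $a_n$, so that
$F(a_n\eta,\xi)=0$ if one of the two vectors is in $zH_0$ and the other in $(1-z)H_0$. We treat these two
subspaces separately.

\emph{Step 1: the subspace $zH_0$.} Every nonzero projection in $Qz$ dominates a nonzero projection in $Q$
of finite trace. We can therefore write $z=\sum_iz_i$ with countably many orthogonal projections $z_i\in Q$
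of finite trace, each of which is minimal in $Q$ or has trace at most $1/2$. Let $\eta\in z_iH_0$ and
$\xi\in z_jH_0$. In the definition of $F(a_n\eta,\xi)$ only contractions $u\in z_iQz_j$ matter.

Suppose that $z_i$ is minimal. Then $z_iQz_j$ is a Hilbert space for the inner product $vw^*\in\CC z_i$. An
orthonormal family in it consists of partial isometries whose initial projections are orthogonal, lie under
$z_j$, and have trace $\Tr(z_i)$. So $z_iQz_j$ is finite dimensional, and $F(a_n\eta,\xi)\to0$ because
$(a_n)$ is weakly null. The same holds if $z_j$ is minimal.

In the remaining case $r=z_i\vee z_j$ has trace at most $1$. Since $M$ is a $\mathrm{II}_1$ factor, the left
$M$-module $rH_0$ can be identified with $L^2(M)q$ for a projection $q\in M$. Then $rQr$ acts by right
multiplication with the elements of an amenable von Neumann subalgebra $P_0$ of $qMq$. We put
$P=P_0\oplus\CC(1-q)$ into $\cP$. For $\eta,\xi\in Mq$ we obtain
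$$F(a_n\eta,\xi)=\sup_{u\in P_0,\ \|u\|\le1}|\tau(u^*\xi^*a_n\eta)|\le\|E_P(\xi^*a_n\eta)\|_2\to0.$$
This completes the definition of $\cP$. On $(1-z)H_0$ we will only use that $(a_n)$ is weakly null.

\emph{Step 2: spreading out a vector.} Let $\zeta\in(1-z)H_0$ be a unit vector and $\eps>0$. We claim that
there are finitely many $T_k\in\cA_0$ and $\zeta_k\in H_0$ with
\begin{equation}\label{eq:spread1}
\sum_kT_kT_k^*\le1,\qquad\sum_k\|\zeta_k\|^2\le1,\qquad\Bigl\|\zeta-\sum_k\pi(T_k)\zeta_k\Bigr\|<\eps,
\end{equation}
and
\begin{equation}\label{eq:spread2}
\Bigl\|\sum_kb_k\zeta_k\Bigr\|^2\le\eps^2\sum_k\|b_k\|_2^2\qquad\text{for all $b_k\in\CC\Gamma$.}
\end{equation}

Let $K$ be the convex set of all $d\in M'$ with $0\le d\le\eps^2$ and $\Tr(d)=1$. It is not empty, since
$\Tr(1-z)=\infty$. We first show that the state $\omega_\zeta$ on $Q$ is a norm limit of states
$\Tr(d\,\cdot\,)$ with $d\in K$. Otherwise the Hahn--Banach theorem gives a selfadjoint $y\in Q$ and a number
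$t$ with
$$\la y\zeta,\zeta\ra>t>\Tr(dy)\qquad\text{for all $d\in K$.}$$
The spectral projection $1_{(t,\infty)}(y)\in Q$ does not annihilate $\zeta$. So it is not under $z$, and
its trace is infinite. It thus dominates a projection $r\in M'$ with $\eps^{-2}\le\Tr(r)<\infty$. Then
$d=r/\Tr(r)$ is in $K$ and $\Tr(dy)\geq t$, a contradiction.

Choose $d\in K$ such that the two states have distance less than $\eps^2$, and put
$\zeta_k=d^{1/2}(\delta_e\otimes\delta_k)$ for $k\in\NN$. Then $\sum_k\|\zeta_k\|^2=1$. Since
$\sum_kb_k\zeta_k=d^{1/2}(\sum_kb_k\otimes\delta_k)$, we have \eqref{eq:spread2}. The unit vectors
$\zeta\otimes\delta_1$ and $\sum_k\zeta_k\otimes\delta_k$ in $H\otimes\ell^2\NN$ define states on
$\pi(\cA)'\otimes1$ at distance less than $\eps^2$. By part 2) of Lemma \ref{lem:overlap}, a contraction in
$\pi(\cA)''\mathbin{\overline\otimes}B(\ell^2\NN)$ maps the second vector to within distance less than
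$\eps$ of the first. We keep its first row and sufficiently many, but finitely many, columns. This gives
\eqref{eq:spread1} with a row contraction over $\pi(\cA)''$ in place of $(\pi(T_k))_k$. By Kaplansky's theorem
for matrices over $\cA$, and since $\cA_0$ is dense in $\cA$, we can replace it by the image of a row
contraction over $\cA_0$. The claim is proved.

\emph{Step 3: the subspace $(1-z)H_0$.} Let $\eta,\xi$ be unit vectors in this subspace, with $\eta$
bounded. Such $\eta$ form a total set, because $1-z$ commutes with $M$. Changing $a_n$ by $o(1)$ in
$\|\cdot\|_2$, we may assume that $a_n\in\CC\Gamma$ and still $\|a_n\|\le1$. Fix $\eps>0$. Step 2 gives
vectors
$$\eta'=\sum_k\pi(T_k)\eta_k,\qquad\xi'=\sum_j\pi(S_j^*)\xi_j$$
of norm at most $1$ within distance $\eps$ of $\eta$ and $\xi$. Here $\sum_kT_kT_k^*\le1$ and
$\sum_jS_j^*S_j\le1$, and the families $(\eta_k)$ and $(\xi_j)$ have the properties of $(\zeta_k)$. For
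$a=a_n$ and a contraction $u\in\pi(\cA)'$, the number $\la a\eta,u\xi\ra$ differs by at most $2\eps$ from
$$\la\pi(a)\eta',u\xi'\ra=\sum_{j,k}\la\pi(S_jaT_k)\eta_k,u\xi_j\ra.$$
By \eqref{eq:cotlar} this is equal to
\begin{multline*}
\Bigl\la\eta',u\sum_j(S_j\lact a)^*\xi_j\Bigr\ra+\Bigl\la\sum_k(a\ract T_k)\eta_k,u\xi'\Bigr\ra\\
-\sum_j\Bigl\la\sum_k\bigl(S_j\lact(a\ract T_k)\bigr)\eta_k,u\xi_j\Bigr\ra
+\sum_{j,k}\bigl\la\pi(D_{S_j,T_k}(a))\eta_k,u\xi_j\bigr\ra.
\end{multline*}
Each of the three sums
$$\sum_j\|S_j\lact a\|_2^2,\qquad\sum_k\|a\ract T_k\|_2^2,\qquad\sum_{j,k}\|S_j\lact(a\ract T_k)\|_2^2$$
is at most $\|a\|_2^2\le1$. By \eqref{eq:spread2}, each of the first three terms is therefore at most $\eps$
in absolute value; for the third we also use the Cauchy--Schwarz inequality in $j$. The fourth term is a
finite sum, and by Lemma \ref{lem:cotlar} it tends to $0$ as $n\to\infty$, uniformly in $u$. Hence
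$\limsup_nF(a_n\eta,\xi)\le5\eps$.
\end{proof}

\section{Escape from amenable subalgebras implies\\ freeness over the tail algebra}

Fix a free ultrafilter $\omega$ on $\NN$. For a bounded function of $(n_1,\dots,n_r)\in\NN^r$ we write
$$\Lim=\lim_{n_1\to\omega}\cdots\lim_{n_r\to\omega}.$$
This is the limit along an ultrafilter on $\NN^r$ which contains the set $\{n_1<\dots<n_r\}$. We call $j$
the \emph{level} of the variable $n_j$. The variables of higher level go to infinity first. Thus:
\begin{enumerate}
\item[$(*)$] If a bounded function depends only on $n_1,\dots,n_j$, and tends to $0$ as $n_j\to\infty$ for
fixed $n_1,\dots,n_{j-1}$, then its $\Lim$ is $0$.
\end{enumerate}

Given levels $j(1)\neq j(2)\neq\dots\neq j(m)$, we call a position $s$ a \emph{valley} if $1<s<m$ and
$j(s)$ is smaller than both $j(s-1)$ and $j(s+1)$. Only the letters in the valleys have to escape. The
following statement contains Theorem \ref{thm:asymptotic}.

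\begin{proposition}\label{prop:valleys}
Let $j(1)\neq j(2)\neq\dots\neq j(m)$ be in $\{1,\dots,r\}$. Suppose that a weakly null sequence
$(a_s(n))_n$ in $M$ is given for each position $s$ which is not a valley. Then there is a countable family
$\cP$ of amenable von Neumann subalgebras of $M$ such that
$$\Lim\tau\bigl(a_1(n_{j(1)})\cdots a_m(n_{j(m)})\bigr)=0$$
whenever the valleys $s$ are filled with bounded sequences $(a_s(n))_n$ which escape from every $P\in\cP$.
\end{proposition}

\begin{proof}
We may assume that all letters are contractions. Let $s_1<\dots<s_k$ be the valleys, and put
$b_l=a_{s_l}(n_{j(s_l)})$. Our word has the form
$$X_0\,b_1X_1\,b_2X_2\cdots b_kX_k.$$
Each $X_l$ is a nonempty word in which the levels increase strictly up to one letter, its \emph{peak}, and
then decrease strictly. Either of the two slopes may be empty. The peak has a higher level than all other
letters of $X_l$ and than the adjacent valleys. If $k=0$, the word is weakly null in the variable of its
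peak, and we are done by $(*)$. So let $k\geq1$.

We first construct a separating operator at each valley. For $1\le l\le k$ let $U_l$ be the part of $X_l$
from its beginning to its peak, and let $V_l$ be the part of $X_{l-1}$ from its peak to its end, the peaks
included. All letters of $U_l$ and $V_l$ have a higher level than $b_l$. Consider the positive functionals
$$T\mapsto\Lim\la T\lact U_l,U_l\ra,\qquad T\mapsto\Lim\la T\lact V_l^*,V_l^*\ra$$
on $\cA$. Let $\pi$ be the direct sum of the GNS representations of these $2k$ functionals, and denote the
cyclic vectors by $\eta_l$ and $\xi_l$. They are bounded vectors, because $U_l$ and $V_l$ are contractions.
For fixed $a\in M$ and $T\in\cA$ we have
\begin{equation}\label{eq:gns}
\|\pi(T)a\eta_l\|=\Lim\|T\lact(aU_l)\|_2,\qquad\|\pi(T)\xi_l\|=\Lim\|T\lact V_l^*\|_2.
\end{equation}
Indeed, this is clear for $a\in\CC\Gamma$, and both sides of the first equation are continuous in $a$ for
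$\|\cdot\|_2$. The representation $\pi$ does not depend on the letters in the valleys. Let $\cP$ be the
family which Proposition \ref{prop:mixing} associates with it.

Assume now that the valley sequences escape from every $P\in\cP$. Then
$F_{\pi(\cA)''}(a_{s_l}(n)\eta_l,\xi_l)\to0$. By part 1) of Lemma \ref{lem:overlap} and Kaplansky's theorem
there are $T_l(n)\in\cA$ with $0\le T_l(n)\le1$ and
$$\|\pi(1-T_l(n))\,a_{s_l}(n)\eta_l\|\to0,\qquad\|\pi(T_l(n))\xi_l\|\to0.$$
Put $T_l=T_l(n_{j(s_l)})$. When the variables of $U_l$ and $V_l$ go to infinity, $b_l$ and $T_l$ are still
fixed. So \eqref{eq:gns} computes the inner limits, and we get
\begin{equation}\label{eq:separate1}
\Lim\|(1-T_l)\lact(b_lU_l)\|_2=0,\qquad\Lim\|T_l\lact V_l^*\|_2=0.
\end{equation}

Next put $Y_0=X_0$ and $Y_l=b_lX_l$. We have $Y_l=(b_lU_l)c$, where $c$ is the descending slope of $X_l$.
As a function of the variable of the peak, $b_lU_l$ is weakly null, whereas $c$ and $T_l$ depend only on
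variables of lower level. We can thus apply part 2) of Proposition \ref{prop:pingpong}, and by $(*)$ the
error term disappears under $\Lim$. The same argument applies to $Y_{l-1}^*=V_l^*c'$, where $c'$ consists of
letters of lower level than the peak of $X_{l-1}$. Hence \eqref{eq:separate1} gives
\begin{equation}\label{eq:separate2}
\Lim\|(1-T_l)\lact Y_l\|_2=0,\qquad\Lim\|T_l\lact Y_{l-1}^*\|_2=0\qquad(1\le l\le k).
\end{equation}

Now we play ping-pong. Put $Z_l=Y_lY_{l+1}\cdots Y_k$. We show by downward induction that
$$\Lim\|(1-T_l)\lact Z_l\|_2=0\qquad(1\le l\le k).$$
For $l=k$ this is in \eqref{eq:separate2}. For $l<k$ we regard $Y_l$ as a weakly null sequence in the
variable of its peak, and apply part 1) of Proposition \ref{prop:pingpong} with $S=1-T_l$, $T=T_{l+1}$ and
$y=Z_{l+1}$. This yields
$$\|(1-T_l)\lact Z_l\|_2^2\le\|(1-T_l)\lact Y_l\|_2+2\|T_{l+1}\lact Y_l^*\|_2
+\|(1-T_{l+1})\lact Z_{l+1}\|_2+\eps.$$
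The word $Z_{l+1}$ may depend on all variables, but the error $\eps$ does not depend on $y$. It is a function
of the variable of the peak of $X_l$ and of variables of lower level, and so $\Lim\eps=0$ by $(*)$. The other
three terms vanish under $\Lim$ by \eqref{eq:separate2} and the induction hypothesis.

Finally,
$$|\tau(Y_0Z_1)|=|\la Z_1,Y_0^*\ra|\le\|(1-T_1)\lact Z_1\|_2+\|T_1\lact Y_0^*\|_2,$$
and both summands vanish under $\Lim$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In view of \cite[Theorem 1.1]{KS} and Proposition \ref{prop:easy}, only
\ref{it:d}$\Rightarrow$\ref{it:b} remains. Let $p_1,\dots,p_m$ be centered, let
$i(1)\neq i(2)\neq\dots\neq i(m)$, and let $b\in B$. Then $bp_1$ is centered, too. Put $r=\max_si(s)$. By
Lemma \ref{lem:spread}, for all $n_1<\dots<n_r$,
$$\tau\bigl(bp_1(x_{i(1)})\cdots p_m(x_{i(m)})\bigr)
=\tau\bigl(bp_1(x_{n_{i(1)}})\cdots p_m(x_{n_{i(m)}})\bigr).$$
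By \ref{it:d} and Theorem \ref{thm:asymptotic}, the $\Lim$ of the right side is $0$. So the left side
vanishes for all $b\in B$, which means that $E[p_1(x_{i(1)})\cdots p_m(x_{i(m)})]=0$.
\end{proof}

Together with Proposition \ref{prop:easy} this gives a gap. For a spreadable sequence in $L(\Gamma)$, either
the norms $\|\sum_{i\le n}p(x_i)\otimes\overline{p(x_i)}\|_{\min}$ are $O(\sqrt n)$ for every centered $p$,
or they grow linearly for some centered $p$.

\section{Groups of unitaries which satisfy a law\\ generate amenable algebras}

In Proposition \ref{prop:valleys} the letters in the valleys have to escape from countably many algebras only.
Popa's criterion provides such letters inside any given nonamenable group of unitaries.

\begin{proof}[Proof of Theorem \ref{thm:tits}]
Suppose that $N=G''$ is not amenable, and let $z\neq0$ be the largest central projection of $N$ such that $Nz$
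has no amenable direct summand. We will find sequences $u_1(n),\dots,u_d(n)$ in $G$ with
\begin{equation}\label{eq:tits}
\tau\bigl(z\,w(u_1(n),\dots,u_d(n))\bigr)\to0\qquad\text{for all $w\in\FF_d\setminus\{e\}$.}
\end{equation}
For $z=1$ this is (1). It also gives (2), since for a law $w$ of $G$ the left side equals $\tau(z)>0$.

We first recall why, for each countable family $\cP$ of amenable subalgebras of $M$, there are $g(n)\in G$
such that $(g(n)z)$ escapes from every $P\in\cP$. For amenable $P$, consider the basic construction
$\la M,e_P\ra$ with its canonical trace. The action of $G$ by conjugation on $zL^2(\la M,e_P\ra)z$ has no
nonzero invariant vector. Otherwise, by \cite[Theorem 2.1]{Po06}, a nonzero corner of $Nz$ would embed into a
corner of $P$, and $Nz$ would have an amenable direct summand. Given $P_1,\dots,P_k\in\cP$ and a finite set
$\Phi\subset M$, put
$$\Xi=\bigoplus_{i=1}^k\ \sum_{c\in\Phi}zc\,e_{P_i}c^*z.$$
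The vector of minimal norm in the closed convex hull of the orbit of $\Xi$ is invariant, hence zero. So the
nonnegative numbers
$$\la g\Xi g^*,\Xi\ra=\sum_{i=1}^k\ \sum_{b,c\in\Phi}\|E_{P_i}(b^*gzc)\|_2^2\qquad(g\in G)$$
have infimum $0$. Since the unit ball of $M$ is separable for $\|\cdot\|_2$, a diagonal choice gives $g(n)$.

In particular, there are $h(n)\in G$ such that $(h(n)z)$ is weakly null. We use $r=2d+1$ levels and put
$$v_i=h(n_{2i})\,g(n_1)\,h(n_{2i+1})\qquad(i=1,\dots,d),$$
where the sequence $g$ is still to be chosen. Substitute the $v_i$ into a nontrivial reduced word $w$ and
multiply each letter by $z$. Since $w$ is reduced, neighboring letters have different levels. Each letter
$h^{\pm1}z$ stands next to a letter of level $1$, so the valleys are exactly the letters $g(n_1)^{\pm1}z$.
Proposition \ref{prop:valleys} gives a countable family of amenable subalgebras which depends only on $w$ and
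$h$. Let $\cP$ be the union of these families over all $w$, and choose $g(n)$ for this $\cP$ as above. Then
$$\Lim\tau\bigl(z\,w(v_1,\dots,v_d)\bigr)=0\qquad\text{for all $w\neq e$.}$$
As $\Lim$ is the limit along an ultrafilter, any finitely many of these traces can be made simultaneously as
small as we like. This gives \eqref{eq:tits}.
\end{proof}

We finish with two remarks on the form of Theorem \ref{thm:main}.

\begin{remark}
The tensor square in \ref{it:c} cannot be omitted. Every $\mathrm{II}_1$ factor contains a sequence $(c_i)$ of
anticommuting selfadjoint unitaries. This sequence is exchangeable with trivial tail algebra, and
$\|c_1+\dots+c_n\|=\sqrt n$. It is not free, since $\tau(c_1c_2c_1c_2)=-1$.

Also, \ref{it:d} cannot be weakened to the nonamenability of the algebra generated by the sequence. In
$L(\FF_3)=L(\mathbb Z)*L(\FF_2)$ take independent symmetric signs $r_i\in L(\mathbb Z)$ and free standard
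semicircular elements $s_i\in L(\FF_2)$, and put $x_i=r_i+s_i$. This sequence is exchangeable, $X$ is
centered, and $E_{L(\mathbb Z)}(x_i)=r_i$. So \ref{it:d} fails, and the sequence is not free over its tail
algebra. On the other hand, the estimate in the proof of Proposition \ref{prop:easy} shows that the terms
involving the $s_i$ contribute $O(\sqrt n)$ to $\|\sum_{i\le n}x_i\otimes\overline{x_i}\|_{\min}$. This norm is
thus at most $n+O(\sqrt n)$, while $\sum_{i\le n}\|x_i\|_2^2=2n$. By \eqref{eq:amenable} the $x_i$ generate a
nonamenable algebra.
\end{remark}

\begin{remark}\label{rem:coxeter}
Theorem \ref{thm:main} already fails for increasing unions of hyperbolic groups. Consider the Coxeter group
$$W=\la t_1,t_2,\dots\mid t_i^2=e,\ (t_it_j)^4=e\ \text{ for } i\neq j\ra.$$
Any finitely many of the $t_i$ generate a hyperbolic group, by Moussong's criterion; see \cite{Da} for this and
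for the other facts on Coxeter groups used here. The sequence $x_i=\lambda_{t_i}$ in $L(W)$ is exchangeable
with trivial tail algebra, and its centered polynomials are the multiples of $x_i$. Let $e_i$ be the
projection of $\ell^2W$ onto the span of those $g$ with $|t_ig|<|g|$. The generators which shorten a given $g$
generate a finite group, and any three of the $t_i$ generate an infinite one. Hence $\sum_ie_i\le2$. Since
$x_i=e_ix_i+x_ie_i$, we get
$$\Bigl\|\sum_{i=1}^nx_i\otimes\overline{x_i}\Bigr\|_{\min}\le2\sqrt{2n}.$$
So \ref{it:c} holds, and with it \ref{it:d}. But $\tau((x_1x_2)^4)=1$, and the sequence is not free.
Consequently, $L(W)$ has no trace preserving embedding into the factor of any ICC hyperbolic group.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Adams} S. Adams, Boundary amenability for word hyperbolic groups and an application to smooth
dynamics of simple groups. \emph{Topology} \textbf{33} (1994), 765--783.

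\bibitem{Adian} S. I. Adian, Random walks on free periodic groups. \emph{Math. USSR Izv.} \textbf{21}
(1983), 425--434.

\bibitem{BCKW} M. Borst, M. Caspers, M. Klisse and M. Wasilewski, On the isomorphism class of $q$-Gaussian
$C^*$-algebras for infinite variables. \emph{Proc. Amer. Math. Soc.} \textbf{151} (2023), 737--744.

\bibitem{BC} R. Boutonnet and A. Carderi, Maximal amenable von Neumann subalgebras arising from maximal
amenable subgroups. \emph{Geom. Funct. Anal.} \textbf{25} (2015), 1688--1705.

\bibitem{BO} N. P. Brown and N. Ozawa, \emph{$C^*$-Algebras and Finite-Dimensional Approximations}. Graduate
Studies in Mathematics 88, Amer. Math. Soc., 2008.

\bibitem{Ca} M. Caspers, On the isomorphism class of $q$-Gaussian $W^*$-algebras for infinite variables.
\emph{C. R. Math. Acad. Sci. Paris} \textbf{361} (2023), 1711--1716.

\bibitem{Co} A. Connes, Classification of injective factors. \emph{Ann. of Math.} \textbf{104} (1976),
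73--115.

\bibitem{Cu} S. Curran, A characterization of freeness by invariance under quantum spreading.
\emph{J. Reine Angew. Math.} \textbf{659} (2011), 43--65.

\bibitem{Da} M. W. Davis, \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.

\bibitem{Ha75} U. Haagerup, The standard form of von Neumann algebras. \emph{Math. Scand.} \textbf{37}
(1975), 271--283.

\bibitem{Ha79} U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation
property. \emph{Invent. Math.} \textbf{50} (1979), 279--293.

\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras.
\emph{Duke Math. J.} \textbf{71} (1993), 889--925.

\bibitem{dlH} P. de la Harpe, Groupes hyperboliques, alg\`ebres d'op\'erateurs et un th\'eor\`eme de
Jolissaint. \emph{C. R. Acad. Sci. Paris S\'er. I} \textbf{307} (1988), 771--774.

\bibitem{HI} C. Houdayer and A. Ioana, Asymptotic freeness in tracial ultraproducts.
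\emph{Forum Math. Sigma} \textbf{12} (2024).

\bibitem{Ko} C. K\"ostler, A noncommutative extended de Finetti theorem. \emph{J. Funct. Anal.}
\textbf{258} (2010), 1073--1120.

\bibitem{KS} C. K\"ostler and R. Speicher, A noncommutative de Finetti theorem: invariance under quantum
permutations is equivalent to freeness with amalgamation. \emph{Comm. Math. Phys.} \textbf{291} (2009),
473--490.

\bibitem{Le} F. Lehner, Cumulants in noncommutative probability theory IV. Noncrossing cumulants: de Finetti's
theorem and $L^p$-inequalities. \emph{J. Funct. Anal.} \textbf{239} (2006), 214--246.

\bibitem{MR} T. Mei and \'E. Ricard, Free Hilbert transforms. \emph{Duke Math. J.} \textbf{166} (2017),
2153--2182.

\bibitem{Oz04} N. Ozawa, Solid von Neumann algebras. \emph{Acta Math.} \textbf{192} (2004), 111--117.

\bibitem{Oz10} N. Ozawa, A comment on free group factors. \emph{Banach Center Publ.} \textbf{89} (2010),
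241--245.

\bibitem{Po83} S. Popa, Maximal injective subalgebras in factors associated with free groups.
\emph{Adv. Math.} \textbf{50} (1983), 27--48.

\bibitem{Po95} S. Popa, Free-independent sequences in type $\mathrm{II}_1$ factors and related problems.
\emph{Ast\'erisque} \textbf{232} (1995), 187--202.

\bibitem{Po06} S. Popa, Strong rigidity of $\mathrm{II}_1$ factors arising from malleable actions of
$w$-rigid groups, I. \emph{Invent. Math.} \textbf{165} (2006), 369--408.

\bibitem{Va} J. V\"ais\"al\"a, Gromov hyperbolic spaces. \emph{Expo. Math.} \textbf{23} (2005), 187--231.

\end{thebibliography}

\end{document}
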